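# Cyclic Order Can Make Shrinking Projection Methods Exponentially Slower

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case rate of the cyclic shrinking extragradient method for common solutions of pseudomonotone equilibrium problems and quasi-nonexpansive fixed point problems, under Lipschitz assumptions and a linear error bound. The error after $n$ sweeps is $O(n^{-1/2})$. This order is attained by three metric projections in a Euclidean space of fixed dimension, on instances that depend on $n$ but share one error bound constant. When the solution is unique and the dimension is finite, the parallel and randomly ordered versions converge linearly, whereas the best cyclic iterate can have error of order $1/n$. Without uniqueness, random order also has a polynomial worst-case lower bound on its expected error. The lower bounds use Kahane's finite-dimensional approximation of the Wilson helix.

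**Keywords:** equilibrium problem; shrinking method; cyclic control; error bound; worst-case complexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem of Blum and Oettli [1] for $f:C\times C\to\mathbb R$ asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Its solution set is written $EP(f,C)$. Tran et al. [2] treated pseudomonotone bifunctions by an extragradient method, whose two steps are

$$
\begin{cases}
Y(x)=\operatorname{argmin}\{\rho f(x,y)+\tfrac12\|y-x\|^2:y\in C\},\\
Z(x)=\operatorname{argmin}\{\rho f(Y(x),y)+\tfrac12\|y-x\|^2:y\in C\}.
\end{cases}\tag{1}
$$

Strong convergence is often obtained by projecting the starting point onto an outer approximation of the solution set. The hybrid methods of Haugazeau [3] and Nakajo and Takahashi [4] use two half-spaces at a time. The shrinking method of Takahashi et al. [5] keeps every half-space, or *cut*. Given a trial point $u_k$, it sets

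$$
\begin{cases}
C_{k+1}=\{z\in C_k:\|z-u_k\|\le\|z-x_k\|\},\qquad C_0=C,\\
x_{k+1}=P_{C_{k+1}}(x_0).
\end{cases}\tag{2}
$$

In 2016, Hieu et al. [6] gave a parallel hybrid method for finding a point of

$$
S=\bigcap_{i=1}^N EP(f_i,C)\cap\bigcap_{j=1}^M Fix(T_j).
$$

In 2019, Khonchaliew et al. [7] combined (1) and (2) in two strongly convergent algorithms for this problem. Their cyclic algorithm, CSEM, uses one bifunction and one mapping per iteration. Their parallel algorithm, PSEM, evaluates all of them and selects the farthest trial point. They predicted that PSEM needs fewer iterations, but that CSEM takes less time for large families [7, Remark 2]. Their one-dimensional experiments support both predictions.

Rates for such methods are usually studied under a linear error bound. For convex sets, this condition makes ordinary cyclic projections converge linearly [8]. Pang [9] showed that it gives the rate $O(k^{-1/2})$ for Haugazeau-type methods, including a cyclic one. His lower bounds either discard cuts or let the dimension and the number of constraints grow with $k$. In fixed dimension, Nemirovski's slow example for the cutting-plane method [10, Chapter XV] exploits nonunique solutions of the subproblems, which cannot occur in (2). For coordinate descent on convex quadratics, Sun and Ye [11] found a gap between cyclic and random order that is polynomial in the dimension.

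Our main result is that CSEM attains the rate $k^{-1/2}$ with three convex sets in a fixed dimension, although all cuts are kept. On problems with a unique solution it can need order $1/\varepsilon$ iterations to reach relative accuracy $\varepsilon$, while parallel or random selection needs only $O(\log(1/\varepsilon))$.

Section 2 collects the assumptions and known facts. Section 3 proves the upper and lower bounds. Section 4 gives a single slow instance in the plane, using nonexpansive mappings in place of projections.

## 2. Preliminaries

Let $Y_i,Z_i$ be the mappings (1) for $f_i$, and define the residual

$$
r(x)=\max\Big\{\max_i\|x-Y_ix\|,\ \max_j\|x-T_jx\|\Big\}.
$$

We work under the following assumptions.

- **(A1)** Each $f_i$ vanishes on the diagonal, is jointly weakly continuous, and is convex and subdifferentiable in its second variable. It is pseudomonotone, meaning that $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$. It satisfies
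$$f_i(x,y)+f_i(y,z)\ge f_i(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2,$$
where $L_1,L_2>0$ and $0<2\rho\max\{L_1,L_2\}<1$.
- **(A2)** The set $S$ is nonempty. Each $T_j:C\to C$ is quasi-nonexpansive, meaning that $\|T_jx-q\|\le\|x-q\|$ for $x\in C$ and $q\in Fix(T_j)$.
- **(A3)** All $T_j$ and $Y_i$ are $\Lambda$-Lipschitz.
- **(A4)** $\operatorname{dist}(x,S)\le\kappa\,r(x)$ for all $x\in C$.

The set $S$ is then closed and convex (see [7]). The condition on $Y_i$ holds, for example, if $f_i(x,y)=\langle F_ix,y-x\rangle$ with $F_i$ Lipschitz. We write

$$x^*=P_S(x_0),\qquad R=\|x_0-x^*\|,\qquad m=\max\{N,M\}.$$

Recall that a point $p$ of a closed convex set $K$ equals $P_Kx$ if and only if $\langle p-x,z-p\rangle\ge0$ for all $z\in K$.

**Lemma 1** ([12]; see [7, Lemma 1]). *Under (A1), for $x\in C$ and $q\in EP(f_i,C)$,*
$$\|Z_ix-q\|^2\le\|x-q\|^2-(1-2\rho L_1)\|x-Y_ix\|^2-(1-2\rho L_2)\|Y_ix-Z_ix\|^2.$$

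**Lemma 2** (Kahane [13]; see also Talagrand [14]). *For every $\epsilon>0$ there are an integer $d_1$ and a mapping $F:\mathbb R\to\mathbb R^{d_1}$ such that*
$$(1-\epsilon)|s-t|\le\|F(s)-F(t)\|^2\le(1+\epsilon)|s-t|\qquad(s,t\in\mathbb R).$$

The next fact is standard.

**Lemma 3.** *Let a matrix have rank at most $l$ and entries of absolute value at most $b$. Its $(j,k)$ entry can be written as $\langle\sigma_j,\xi_k\rangle$, where $\sigma_j,\xi_k\in\mathbb R^l$, $\|\sigma_j\|_\infty\le1$ and $\|\xi_k\|_\infty\le b$.*

**Proof.** Among the square submatrices whose order equals the rank, choose one with the largest absolute determinant. By Cramer's rule, every row is a combination of the selected rows with coefficients in $[-1,1]$. □

## 3. Main Results

Choose $\alpha_k\in[0,1]$ and $\beta_k\in[0,\bar\beta]$, where $\bar\beta<1$. Put $[k]_N=(k\bmod N)+1$ and

$$u_k^{ij}=\beta_k\big(\alpha_kx_k+(1-\alpha_k)T_jx_k\big)+(1-\beta_k)T_jZ_ix_k.$$

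Each algorithm below starts at $x_0\in C$ and applies (2) with $u_k=u_k^{ij}$. The first two are those of [7], with constant $\rho$.

**CSEM Algorithm.** Take $(i,j)=([k]_N,[k]_M)$.

**PSEM Algorithm.** Take $i$ maximizing $\|Z_ix_k-x_k\|$, and then $j$ maximizing $\|u_k^{ij}-x_k\|$.

**RSEM Algorithm.** Draw $l$ uniformly from $\{0,\dots,m-1\}$, independently of the past, and take $(i,j)=([l]_N,[l]_M)$.

We begin with estimates common to all three. Put $D_k=\operatorname{dist}(x_k,S)$ and $\Delta_k=R^2-\|x_k-x_0\|^2$. By the *data* we mean $\rho,L_1,L_2,\bar\beta,\Lambda,\kappa$.

**Lemma 4.** *Under (A1)–(A3), the iterates are well defined and $S\subset C_k$. For $l>k$,*

$$
\tfrac14\|u_k-x_k\|^2\le\|x_l-x_k\|^2\le\Delta_k-\Delta_l,\qquad
\|x_k-x^*\|^2\le\Delta_k\le2RD_k.\tag{3}
$$

*There is $c_0$, depending only on the data, such that for all $i,j$,*

$$
\begin{aligned}
&\|x_k-Y_ix_k\|^2\le c_0D_k\|x_k-Z_ix_k\|,\\
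&\max\{\|x_k-Y_ix_k\|,\|x_k-Z_ix_k\|,\|x_k-T_jx_k\|\}^2\le c_0D_k\|x_k-u_k^{ij}\|.
\end{aligned}\tag{4}
$$

**Proof.** Drop the indices and write $z=Zx$. For $q\in S$, convexity and Lemma 1 give
$$\|u-q\|^2\le\beta\|x-q\|^2+(1-\beta)\|z-q\|^2\le\|x-q\|^2.$$
Hence the closed convex sets $C_k$ contain $S$. The first inequality in (3) follows from $x_l\in C_{k+1}$. The next two follow from $x_k=P_{C_k}x_0$ and $x_l,x^*\in C_k$. The last follows from $R\le\|x_k-x_0\|+D_k$.

Now take $q=P_Sx$. Then $\|x-u\|\le2D$, and
$$D^2-\|z-q\|^2\le2D\min\Big\{\|x-z\|,\frac{\|x-u\|}{1-\bar\beta}\Big\}.$$
With Lemma 1, this proves the assertions about $Y$ and $Z$. The identity
$$u-x=(1-\alpha\beta)(Tx-x)+(1-\beta)(Tz-Tx)$$
gives $\|x-Tx\|\le\|x-u\|/(1-\bar\beta)+\Lambda\|x-z\|$, which completes (4). □

The following upper bound adapts Pang's argument [9, Theorem 4.8].

**Theorem 1.** *Under (A1)–(A4), there is $c_1$, depending only on the data, such that CSEM satisfies*
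$$\|x_n-x^*\|\le c_1R\sqrt{m/n},\qquad \min_{k\le n}D_k\le c_1Rm/n\qquad(n\ge2m).$$

**Proof.** Let $\epsilon^2=\Delta_k-\Delta_{k+m}$. For $k\le l<k+m$, (3) gives $\|x_l-x_k\|\le\epsilon$ and $\|u_l-x_l\|\le2\epsilon$. Every index is used during these steps. Thus (A3), (A4) and (4) yield
$$D_k/\kappa\le r(x_k)\le(1+\Lambda)\epsilon+\sqrt{2c_0(D_k+\epsilon)\epsilon}.$$
It follows that $D_k\le b\epsilon$ for a constant $b$, so
$$\Delta_k-\Delta_{k+m}\ge D_k^2/b^2\ge\Delta_k^2/(4b^2R^2).$$
Taking reciprocals while $\Delta_{k+m}>0$ gives $\Delta_{sm}\le4b^2R^2/s$. This proves the first bound. Moreover, $\sum_{l=s}^{2s-1}D_{lm}^2\le b^2\Delta_{sm}$, and the choice $s=\lfloor n/(2m)\rfloor$ proves the second. □

For a unique solution, a standard packing argument gives much more for the other two algorithms.

**Theorem 2.** *Assume (A1)–(A4), $H=\mathbb R^d$ and $S=\{x^*\}$. There is $c_2>0$, depending only on $d$ and the data, such that*
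$$\|x_n-x^*\|\le2Re^{-c_2n}\ \text{ for PSEM},\qquad \mathbb E\|x_n-x^*\|\le2Re^{-c_2n/m}\ \text{ for RSEM}.$$

**Proof.** Call step $k$ *deep* if $\|u_k-x_k\|\ge\delta D_k$. For PSEM, (4) and the two maximizations give, for all $i,j$,
$$\|x_k-T_jx_k\|^2\le c_0D_k\|x_k-u_k\|,\qquad \|x_k-Y_ix_k\|^4\le c_0^3D_k^3\|x_k-u_k\|.$$
By (A4), every step is deep if $\delta>0$ is small enough in terms of the data. For RSEM, the selected pair contains an index attaining $r(x_k)$ with conditional probability at least $1/m$. By (4), the step is then deep, provided that $\delta\le1/(c_0\kappa^2)$.

By (3), $D_k\le R$, and the deep iterates with $2^{-s-1}R<D_k\le2^{-s}R$ are $\delta2^{-s-2}R$-separated. Comparing volumes shows that there are at most $P=(1+8/\delta)^d$ of them. If $s_n$ of the first $n$ steps are deep, then $\min_{k\le n}D_k\le2^{1-s_n/P}R$. Hence (3) gives
$$\|x_n-x^*\|\le2Rq^{s_n},\qquad q=2^{-1/(2P)}.$$
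For PSEM, $s_n=n$. For RSEM, $\mathbb Eq^{s_n}\le(1-(1-q)/m)^n$. □

We turn to lower bounds. They concern the special case

$$
N=1,\quad f_1\equiv0,\quad T_j=P_{K_j},\quad \alpha_k=1,\quad\beta_k=\beta\in[0,1),\tag{5}
$$

where the closed convex sets $K_j\subset C$ have a common point. Here (A1)–(A3) hold with $\Lambda=1$. With $\theta=(1-\beta)/2$, a step at $x$ with $p=P_{K_j}x$ adds the cut

$$\mathcal H(x,p)=\{z:\langle p-x,z-x\rangle\ge\theta\|p-x\|^2\}.$$

We shall keep each iterate close to the set that is about to be examined and far from another set. The first task is to prescribe the violation $A(j,k)$ of cut $j$ at point $k$. A fixed dimension requires this matrix to have bounded rank, which is where Lemma 2 enters.

Put $\lambda_1=1$ and $\lambda_k=0.501$ for $k\ge2$. Terms with the coefficient $1-\lambda_1$ are omitted.

**Lemma 5.** *There is an absolute constant $r_0$ such that, for every $n$, some matrix $(A(j,k))_{0\le j,k\le n}$ of rank at most $r_0$ has the following properties.*

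*(i) $A(j,j)=12$ and $A(j,j+1)=A(j,j+2)=0$.*

*(ii) $A(j,k)\le0$ if $j<k$, and also if $j\ne k$ and $j\equiv k\pmod2$.*

*(iii) $|A(j,k)|\le19(|k-j|+1)$.*

*(iv) For $1\le k\le n$ and $0\le l\le n$,*
$$5(l-k)+\lambda_kA(k-1,l)+(1-\lambda_k)A(k-2,l)\ge\tfrac34|l-k|.$$

**Proof.** Apply Lemma 2 with $\epsilon=10^{-4}$. By continuity, we can choose $s_{-1}<s_0<s_1<\cdots$ so that consecutive points $\zeta_i=F(s_i)$ are at distance exactly $1$. For $j,k\ge-1$ of equal parity, put
$$\phi(j,k)=\|\zeta_{\lfloor j/2\rfloor}-\zeta_{\lfloor k/2\rfloor}\|^2.$$
Then $\phi(j,j+2)=1$, and $\phi(j,k)$ equals $|j-k|/2$ up to a relative error of $10^{-3}$. Set $A(0,0)=12$ and $A(0,k)=0$ for $k\ge1$. For $j\ge1$, set

$$
A(j,k)=\begin{cases}12-12\phi(j,k),&k-j\text{ even},\\16\phi(j,k-1)-10(k-1-j),&k-j\text{ odd}.\end{cases}
$$

Properties (i)–(iii) follow directly. Apart from row $0$, each of the four parity blocks is the sum of an inner product in $\mathbb R^{d_1}$, a function of $j$ and a function of $k$. So the rank is at most $r_0=4(d_1+2)+1$.

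Property (iv) is immediate if $k=1$ or $l=k$. Otherwise put $s=l-k\ne0$. Define $\chi(t)=12-6|t|$ for even $t$, and $\chi(t)=8|t-1|-10(t-1)$ for odd $t$. Then

$$
5s+\frac{\chi(s+1)+\chi(s+2)}2=
\begin{cases}4|s|+6-3|s+2|,&s\text{ even},\\1+|s+1|,&s\text{ odd},\end{cases}
$$

which is at least $|s|$. Since $|\chi(s+1)|,|\chi(s+2)|\le72|s|$, changing the weights to $0.501$ and $0.499$ loses at most $0.144|s|$. For every row, including row $0$,
$$A(j,l)\ge\chi(l-j)-0.008(|l-j|+1).$$
Replacing $\chi$ by $A$ therefore loses at most another $0.032|s|$. □

We can now show that both bounds of Theorem 1 are sharp in $n$ and $m$, in a fixed dimension.

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. For every $\beta\in[0,1)$ there are $\kappa,c>0$ such that, for all $M\ge3$ and $n\ge1$, there are two instances of (5). Each consists of polytopes $K_1,\dots,K_M\subset C\subset\mathbb R^{d_0}$ satisfying (A4) with constant $\kappa$, and a point $x_0\in C\setminus S$. For all $k\le nM/2$, the iterates of CSEM satisfy:*

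*(i) in the first instance, where $S$ is a single point, $\|x_k-x^*\|\ge cR/n$;*

*(ii) in the second instance, where $S$ is a segment, $\|x_k-x^*\|\ge cR/\sqrt n$.*

**Proof.** We fix $\gamma>0$ sufficiently small in terms of $\theta$, and then $\mu>0$ sufficiently small in terms of $\theta$ and $\gamma$. Neither depends on $n$ or $M$. Congruences are modulo $2$.

**Step 1. The slow part of the trajectory.** Put $\eta=12/\theta-12$ and $t_k=5k-\eta-9$ for $0\le k\le n$. Append to $A$ three columns, labelled $w_0,w_1,w_*$, by

$$
A(j,w_i)=\begin{cases}-\eta-2,&j\equiv i,\\20n,&j\not\equiv i,\end{cases}\qquad A(j,w_*)=-\eta-2-n.
$$

Put $t_{w_0}=t_{w_1}=0$ and $t_{w_*}=10n$. By Lemma 3 and rescaling, for every column $l$ we have
$$A(j,l)+t_l=\langle\sigma_j,\xi_l\rangle,$$
where $\sigma_j,\xi_l\in\mathbb R^{r_0+4}$, $\|\sigma_j\|\le\gamma^2$, and $\|\xi_l\|/n$ is bounded in terms of $\theta,\gamma$.

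Adjoin four orthonormal directions $e,e_1,e_2,e_3$, so that $d_0=r_0+8$. We call $\langle z,e\rangle$ the *height* of $z$, and write $z'$ for its component orthogonal to $e$. Define

$$
\begin{gathered}
a_k=e+(-1)^k\gamma e_1-\sigma_k,\qquad v_k=t_ke+\xi_k+(-1)^kne_2,\qquad p_k=v_k+\frac{\eta+12}{\|a_k\|^2}a_k,\\
w_i=\xi_{w_i}+(-1)^ine_2,\qquad w_*=10ne+\xi_{w_*}.
\end{gathered}
$$

Then $-\langle a_j,v_k\rangle=A(j,k)$, and likewise for the three added columns. In particular,

$$
\langle a_k,p_k\rangle=\eta,\qquad\mathcal H(v_k,p_k)=\{z:\langle a_k,z\rangle\ge0\}.\tag{6}
$$

Call the points $v_k,p_k$ $(0\le k\le n)$, $w_0,w_1,w_*$ *local*. Their norms are at most $h=bn$, where $b\ge1$ depends only on $\theta,\gamma$. Each $p_k$ has height at least $2$ when $\gamma$ is small.

Let $J\ge2$ be the least integer for which

$$Q:=\frac{(\eta+9)(1-\theta)^{-J}}{1-\theta^2/2}\ge\frac{h^2}{\mu}.$$

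Then $Q=O(n^2)$. Put $x_0=-Qe$ and $\tilde w=w_*-ne+\sqrt{nQ}\,e_3$. Let $S_0=\{w_*\}$ in case (i), and $S_0=[w_*,\tilde w]$ in case (ii). For $i=0,1$, define

$$E_i=\operatorname{conv}\big(\{p_k:0\le k\le n,\ k\equiv i\}\cup\{w_i\}\cup S_0\big).$$

Let $k\equiv i$. For $l\equiv k$ with $l\ne k$, Lemma 5(ii) gives
$$\langle a_k,p_l\rangle\ge(\eta+12)\langle a_k,a_l\rangle/\|a_l\|^2\ge\eta.$$
Also $\langle a_k,z\rangle\ge\eta+2$ for $z=w_i,w_*,\tilde w$. By (6),

$$P_{E_i}v_k=p_k\qquad(k\equiv i).\tag{7}$$

**Step 2. The approach from $x_0$.** Write $g_k=v_k-x_0$. For $k=-1,\dots,-J$, define backwards

$$
p_k=w_{k\bmod2},\qquad
\omega_k=\frac{\langle p_k-v_{k+1},g_{k+1}\rangle}{(1-\theta)\|g_{k+1}\|^2},\qquad
v_k=p_k-\omega_kg_{k+1}.
$$

For $k\le0$, let $\delta_k=-\langle v_k,e\rangle$ and $\tau_k=Q-\delta_k$, so that $\delta_0=\eta+9$. Put
$$B=\sum_{l\ge0}(2/\theta)^l(1-\theta)^{l(l-1)/2}<\infty.$$
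We claim that

$$
|\delta_k(1-\theta)^{-k}-\delta_0|\le\theta^2\delta_0/8,\qquad\|v_k'\|\le Bh\qquad(-J\le k\le0).\tag{8}
$$

This is clear for $k=0$. Suppose that it holds for $k+1,\dots,0$. Then $\theta Q\le\tau_{k+1}\le Q$. Since $\delta_k=\omega_k\tau_{k+1}$,

$$
|(1-\theta)\delta_k-\delta_{k+1}|
=\frac{\big|\tau_{k+1}\langle p_k-v_{k+1}',v_{k+1}'\rangle-\delta_{k+1}\|v_{k+1}'\|^2\big|}{\tau_{k+1}^2+\|v_{k+1}'\|^2}
\le\frac{3B^2\mu}{\theta^2}.\tag{9}
$$

Summing a geometric series bounds the left side of the first inequality in (8) by $3B^2\mu/\theta^3$. So that inequality holds for small $\mu$. It gives $0<\omega_k\le(2/\theta)(1-\theta)^{J+k}$. Iterating $\|v_k'\|\le h+\omega_k\|v_{k+1}'\|$ now gives the second inequality, and (8) is proved.

In particular,
$$\tau_k\ge\theta Q\quad(-J<k\le0),\qquad\tfrac38\theta^2Q\le\tau_{-J}\le\tfrac58\theta^2Q.$$
By (8), (9) and the definition of $t_k$, the heights of $v_{-J},\dots,v_n$ increase by at least $\theta$ at each step. Put $q=x_0+g_{-J}/\theta$. Direct substitution gives

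$$
\begin{aligned}
\mathcal H(x_0,q)&=\{z:\langle g_{-J},z-v_{-J}\rangle\ge0\},\\
\mathcal H(v_k,p_k)&=\{z:\langle g_{k+1},z-v_{k+1}\rangle\ge0\}\qquad(k<0).
\end{aligned}\tag{10}
$$

Suppose that $z$ has height at least $\theta$, and that its component orthogonal to $e,e_3$ has norm at most $2Bh/\theta$. Since $g_k\perp e_3$, for small $\mu$ we have

$$
\langle g_k,z\rangle\ge\tfrac38\theta^3Q-2B^2h^2/\theta>0\qquad(-J\le k\le0).\tag{11}
$$

We apply (11) in three ways.

- Taking $z=v_l-v_k$ with $l>k$ shows that each cut in (10) contains all subsequent points $v_l$.
- Taking $z=y-w_i$, where $y\ne w_i$ is a generator of $E_i$, extends (7) to negative $k$.
- Taking $z=y-q$ shows that the half-space $\Pi=\{y:\langle g_{-J},y-q\rangle\ge0\}$ contains $S_0$ and every $v_l$ with $l>-J$.

Now define

$$
\begin{gathered}
C=\operatorname{conv}\big(\{x_0,q,v_{-J},\dots,v_n\}\cup E_0\cup E_1\big),\\
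K_1=C\cap\Pi,\quad K_2=E_{J\bmod2},\quad K_3=E_{(J+1)\bmod2},\quad K_j=C\ \ (j\ge4).
\end{gathered}
$$

Then $P_{K_1}x_0=q$.

**Step 3. Supporting hyperplanes of $C$.** For $1\le k\le n$, put
$$\bar a_k=\lambda_ka_{k-1}+(1-\lambda_k)a_{k-2},\qquad\nu_k=g_k/Q-(1+\gamma^3)\bar a_k.$$
Lemma 5(i) gives $\langle\bar a_k,v_k\rangle=0$. Also $\|\nu_k\|\le2\gamma$ and $\langle\nu_k,e\rangle\le\mu-\gamma^3$. We claim that

$$
\langle\nu_k,z-v_k\rangle\ge\gamma^3\quad\text{for every generator }z\ne v_k\text{ of }C.\tag{12}
$$

For a local point $z$, the left side differs by at most $2\mu$ from
$$\langle z,e\rangle-t_k-(1+\gamma^3)\langle\bar a_k,z\rangle.\tag{13}$$

For $z=v_l$ with $l\ge0$ and $l\ne k$, Lemma 5(iii),(iv) bound (13) below by $(\frac34-76\gamma^3)|l-k|$. So the left side of (12) is at least $1/2$. Passing from $v_l$ to $p_l$ changes it by at most $2\gamma(\eta+12)\le1/4$.

For $z=p_k$, we use $\langle\bar a_k,a_k\rangle\le1-0.002\gamma^2+\gamma^4$. This yields $\langle\nu_k,a_k\rangle\ge0.001\gamma^2$ for small $\gamma$ and $\mu$, and (12) follows.

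For $z=w_i$, expression (13) is at least $\eta+4-(1+\gamma^3)(\eta+2)$ if $k=1$. If $k\ge2$, it is at least
$$\eta+9-5n+(1+\gamma^3)(9.98n-\eta-2).$$
For $z=w_*$, it is at least $5n+\eta+9-(1+\gamma^3)(\eta+2+n)$. All three bounds exceed $1$.

Each of $x_0$, $q$ and $v_l$ $(l<0)$ has the form $w_i-s(e+y)$, where $s\ge0$ and $\|y\|\le4B\mu/\theta$. For small $\mu$,

$$\langle\nu_k,e+y\rangle\le-\gamma^3/2,\tag{14}$$

so (12) passes from $w_i$ to these points. It passes from $w_*$ to $\tilde w$ in the same way, since $\nu_k\perp e_3$. This proves (12).

**Step 4. The iterates.** We show that the successive distinct iterates begin with $x_0,v_{-J},\dots,v_n$. Each $v_k$ lies in $C$ and satisfies all preceding cuts, by Step 2, (6) and Lemma 5(ii).

For $k\le0$, (10) shows that $v_k$ is the projection of $x_0$ onto the last cut alone. For $k\ge1$, every $z\in C$ that satisfies the preceding cuts obeys
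$$Q^{-1}\langle g_k,z-v_k\rangle=\langle\nu_k,z-v_k\rangle+(1+\gamma^3)\langle\bar a_k,z\rangle\ge0.$$
In both cases, $v_k$ is the projection required by (2).

By (7), the sets $K_2,K_3$ produce the prescribed cuts in turn. After the first step, every other set contains the current iterate when it is examined, so it leaves that iterate unchanged. Each sweep of $M$ steps thus advances the index by two, and
$$x_k\in\{x_0,v_{-J},\dots,v_n\}\qquad(k\le nM/2).$$

**Step 5. The error bound and the errors.** Every generator $z$ of $E_i$ outside $S_0$ satisfies $(-1)^i\langle z,e_2\rangle=n$ and $\operatorname{dist}(z,S_0)\le2bn$. Since $S_0\perp e_2$, convexity gives
$$\operatorname{dist}(z,S_0)\le2b(-1)^i\langle z,e_2\rangle\qquad(z\in E_i).$$
For any $x$, put $z_i=P_{E_i}x$. Then $\operatorname{dist}(z_0,S_0)\le2b\langle z_0-z_1,e_2\rangle$, and hence
$$\operatorname{dist}(x,S_0)\le(1+4b)\max_i\operatorname{dist}(x,E_i).$$
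Thus $S=S_0$, and (A4) holds with $\kappa=1+4b$.

In both cases $R\le2Q=O(n^2)$. In case (i), the iterates in Step 4 have height at most $5n$, while $x^*$ has height $10n$. In case (ii),
$$\langle x_0-w_*,\tilde w-w_*\rangle=n(Q+10n)\ge\|\tilde w-w_*\|^2,$$
so $x^*=\tilde w$. The iterates are orthogonal to $e_3$, and therefore $\|x_k-x^*\|\ge\sqrt{nQ}$. Both assertions follow. □

The margin in (12) also lets us show that uniqueness cannot be removed from the statement on RSEM in Theorem 2.

**Theorem 4.** *For every $\beta\in[0,1)$ there are $\kappa,c,a>0$ such that, for each $n\ge3$, some instance of (5) with three compact convex sets in $\mathbb R^{d_0+3}$ and $x_0\notin S$ satisfies (A4) with constant $\kappa$, while RSEM has*
$$\mathbb E\|x_n-x^*\|\ge cRn^{-a}.$$

**Proof.** We add three coordinates that absorb the steps taken out of turn. Put $L=\lceil\log_2n\rceil$, $U=4^{L+1}h$ and $V=n^2U$. Use construction (i), now with the least $J\ge2$ for which $Q\ge V^2/\mu$. Its trajectory and error bound required only $Q\ge h^2/\mu$, so they remain valid.

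For $1\le k\le n$, let
$$y_k=V\big(\cos\tfrac{2\pi k}n,\sin\tfrac{2\pi k}n\big),\qquad\psi_k(y)=U+\langle y_k,y-y_k\rangle/V.$$
Then $\psi_k\le U$ on the disc of radius $V$. Also $\psi_k\le-7U$ at $0$ and at every $y_l$ with $l\ne k$. Define
$$W_i=\{(y,s):\|y\|\le V,\ 0\le s\le U,\ s\ge\psi_k(y)\text{ for all }k\not\equiv i\}.$$

Replace $E_i$ by $E_i\times W_i$. Append zero coordinates to $x_0,q$ and $v_k$ $(k\le0)$, and replace $v_k$ $(k\ge1)$ by the segment $\{(v_k,y_k)\}\times[0,U]$. Define $C,K_1,K_2,K_3$ as before.

For $(z,y,s)\in C$, increasing $s$ by at most $\sqrt2\max_i\operatorname{dist}((y,s),W_i)$ brings $(y,s)$ into $W_0\cap W_1$. Together with Step 5, this gives (A4) uniformly in $n$. The nearest solution is $x^*=(w_*,0,0)$.

Suppose that the current point is $(v_k,y_k,U-G)$, with $k\ge1$ and $4h\le G\le U$. Selecting $K_1$ does nothing. Selecting the set with the parity of $k$ gives the cut (6), and we claim that the next point is $(v_{k+1},y_{k+1},0)$.

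Projection onto the set of the other parity has displacement
$$\Big(\pi,\ -\frac{G}{2V}y_k,\ \frac G2\Big),\qquad\|\pi\|\le2h,\tag{15}$$
because only the constraint involving $\psi_k$ is active in the last three coordinates. The resulting cut is
$$\langle\pi,z-v_k\rangle+\tfrac G2\big(s-\psi_k(y)+G\big)\ge\theta\big(\|\pi\|^2+G^2/2\big).$$
It contains all later segments. On the current segment it reads $s\ge U-G^+$, where
$$G^+=(1-\theta)G-2\theta\|\pi\|^2/G\in[G/4,G).$$
In this case we claim that the next point is $(v_k,y_k,U-G^+)$.

Both proposed points satisfy all cuts made so far. To prove optimality at such a point $(v_l,y_l,s)$, subtract $(1+\gamma^3)(\bar a_l,0,0)$ from $(g_l,y_l,s)/Q$. If $s>0$, subtract also $2s/(GQ)$ times (15). We have subtracted nonnegative multiples of inward normals of active cuts. The remainder has last coordinate zero and differs from $(\nu_l,0,0)$ by at most $2V/Q$.

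This remainder is orthogonal to the current segment. For the other generators whose first component is local, the perturbation changes (12) by at most $6V^2/Q\le6\mu<\gamma^3$. The left side of (14) also stays negative. Hence the remainder is an inward normal of $C$, which proves both claims. The same argument covers the step from $(v_0,0,0)$ to $(v_1,y_1,0)$.

With probability $3^{-J-2}$, the first $J+2$ selections are the ones that lead to $(v_1,y_1,0)$. On each segment, the probability of more than $L$ selections of the wrong parity before the correct one is $2^{-L-1}$. So, with probability at least $3^{-J-2}/2$, the description above remains valid for $n$ steps. In that event $\|x_n-x^*\|\ge5n$. Since $R\le2Q$, $Q$ is polynomially bounded in $n$, and $J=O(\log n)$, the theorem follows. □

**Remark 1.** Fix $\beta$ and consider the instances of Theorem 3(i). For small $\varepsilon$ and a suitable $n$ of order $1/\varepsilon$, CSEM uses $\Omega(M/\varepsilon)$ evaluations before any iterate is within $\varepsilon R$ of $x^*$. By Theorem 2, PSEM uses $O(M\log(1/\varepsilon))$ evaluations, and RSEM reaches this expected error with the same order of work. Thus, measured in evaluations, the advantage of CSEM predicted in [7] fails in the worst case for every $M\ge3$.

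## 4. An Example in the Plane

The dimension $d_0$ is large, and the sets in Theorem 3 depend on $n$. If general nonexpansive mappings are allowed, one planar instance already separates the algorithms.

Take $C=\mathbb R^2$, $f_1\equiv0$, $\alpha_k=1$ and $\beta_k=0$. For $0<\sigma\le1/2$, let $b_0=(-1,0)$, $b_1=(-1,\sigma)$, $s_0=\sigma$ and $s_1=0$. Define

$$\Gamma_i(t)=tb_i+\frac{2t^2(1+s_i^2)}{(1+t)(1+t^2s_i^2)}\,(1,ts_i)\qquad(0\le t\le1,\ i=0,1).$$

The function $(\|\dot\Gamma_i(t)\|^2-\|b_i\|^2)/t$ extends continuously to $t=0$, jointly in $(t,\sigma)$. At $\sigma=0$ it equals $-4(2+t)/(1+t)^4<0$. We may therefore fix $\sigma>0$ such that each $\Gamma_i$ is $\|b_i\|$-Lipschitz.

Put $T_{i+1}x=\Gamma_i(t)$, where $tb_i=P_{[0,b_i]}x$. These two mappings are nonexpansive and fix $0$, and
$$\|T_{i+1}x\|\le|\langle x,b_i\rangle|/\|b_i\|.$$
Since $b_0,b_1$ are linearly independent, there is $q<1$ with $\min_j\|T_jx\|\le q\|x\|$ for all $x$. Hence $S=\{0\}$, and (A4) holds with $\kappa=1/(1-q)$.

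Starting from $x_0=b_0$, CSEM generates

$$x_k=t_k\,b_{k\bmod2},\qquad t_k=\frac1{k+1}.$$

Indeed, substitution shows that $T_{[k]_2}x_k$ is the reflection of $x_k$ in the line through $x_{k+1}$ orthogonal to $x_{k+1}-x_0$. The new cut is $\{z:\langle x_{k+1}-x_0,z-x_{k+1}\rangle\ge0\}$, whose point nearest to $x_0$ is $x_{k+1}$. The earlier cuts hold because, for $1\le k<l$,
$$\langle x_k-x_0,x_l-x_k\rangle\ge(1-t_k)(t_k-t_{k+1})-\sigma^2t_k^2\ge\big(\tfrac14-\sigma^2\big)t_k^2\ge0.$$

Thus the error of CSEM is at least $1/(k+1)$ for every $k$. On the same instance, Theorem 2 gives linear convergence of PSEM, and of RSEM in expectation.

## 5. Conclusions

Under (A1)–(A4), the worst-case error of the cyclic shrinking method after $n$ sweeps has order $n^{-1/2}$, already for three metric projections in a fixed dimension. Keeping all cuts therefore does not improve the order that Pang obtained for methods keeping two half-spaces. For a unique solution in finite dimension, parallel or random selection gives linear convergence. For random selection, uniqueness cannot be dropped.

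We have not tried to minimize $d_0$. The proof of Theorem 3 uses a specially chosen ambient polytope $C$, and it needs the third set for the first step. Whether the same lower bounds hold for metric projections with $C=\mathbb R^d$, or with only two sets, is left open.
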